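\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Short proofs of weak convergence for equilibrium problems and
symmetric generalized hybrid mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinh, Hai and Kim combined an Ishikawa-type process with a proximal, an
extragradient and a linesearch step in order to find a solution of an
equilibrium problem that is fixed by a symmetric generalized hybrid mapping.
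We prove the weak convergence of all three methods from elementary Hilbert
space facts. One chain of inequalities gives both the convergence and the
description of the limit, and the linesearch is treated without a continuity
theorem for subdifferentials and without cases on the step sizes. The theorem
on the proximal method is obtained under its original hypotheses. The printed
statements of the other two theorems each omit a condition used in their
proofs. We make these conditions explicit and show that the statements are
false without them.
\end{abstract}

{\bf Keywords:} {\small equilibrium problem, fixed point problem, Fej\'er
monotonicity, extragradient method, Armijo linesearch, weak convergence.}

\section{Introduction}

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\HH$,
and $\to$ and $\wto$ stand for strong and weak convergence. Given
$f:C\times C\to\mathbb R$ with $f(x,x)=0$ on $C$, the equilibrium problem
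EP$(C,f)$ \cite{BO} asks for a point of
\[
\Sol(C,f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.
\]
A mapping $T:C\to C$ is $(\alpha,\beta,\gamma,\delta)$-symmetric generalized
hybrid \cite{HST,KT} if, for all $x,y\in C$,
\begin{multline}\label{hyb}
\alpha\|Tx-Ty\|^2+\beta\big(\|x-Ty\|^2+\|y-Tx\|^2\big)+\gamma\|x-y\|^2\\
+\delta\big(\|x-Tx\|^2+\|y-Ty\|^2\big)\le0 .
\end{multline}
Nonexpansive mappings correspond to $(1,0,-1,0)$. With $\Fix(T)$ the fixed
point set of $T$, the aim is to approximate a point of
\[
S=\Sol(C,f)\cap\Fix(T).
\]

For monotone $f$ and nonexpansive $T$, Tada and Takahashi \cite{TT} did so by
following a proximal step with a Mann step. Ishikawa-type variants were
studied by Alizadeh and Moradlou \cite{AM} and, with additional projections
that force strong convergence, by Dinh and Kim \cite{DK}. Dinh, Hai and Kim
\cite{DHK} considered the process
\begin{equation}\label{ish}
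\begin{cases}
v^k=\alpha_kx^k+(1-\alpha_k)Tx^k,\\
x^{k+1}=\beta_kv^k+(1-\beta_k)Tu^k,
\end{cases}
\end{equation}
where $u^k$ comes from $x^k$ by a proximal step, or by an extragradient step
\cite{Kor,TMN} with or without linesearch. Their Theorems 3.1--3.3 assert that
$x^k\wto x^*\in S$ and $P_S(x^k)\to x^*$, where $P_S$ is the metric projection.

The proofs in \cite{DHK} rest on Opial's condition \cite{Op}, a lemma of Schu
\cite{Sch}, a projection lemma of Takahashi and Toyoda \cite{TTo}, firm
nonexpansiveness of the resolvent \cite{CH}, and results on $T$ from
\cite{HST,KT}. For the linesearch they also use a continuity theorem for
subdifferentials \cite[Proposition 4.3]{VSH}, a boundedness lemma derived from
it, and two cases according to whether the step sizes vanish. The same
treatment of the linesearch is found in \cite{DK} and in the later work
\cite{DHF}.

Our convergence proofs quote none of these results. The savings come from
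three places.
\begin{itemize}
\item Every weak cluster point in $S$ is shown, in the single line
\eqref{line}, to be the strong limit of $P_S(x^k)$. This replaces three
separate arguments: uniqueness of the cluster point, convergence of the
projections, and equality of the two limits.
\item One estimate, \eqref{T}, gives all that is needed about $T$, and one
estimate, \eqref{fej}, makes all the residuals vanish. As a by-product, the
condition $\alpha_k\to1$ of \cite{DHK} is relaxed to $\liminf\alpha_k>0$.
\item The linesearch is run once at the weak limit, which removes the two
cases. Evaluating $f$ at two auxiliary points removes the theorem on
subdifferentials.
\end{itemize}
The framework of Fej\'er monotone sequences is classical
\cite[Chapter 5]{BC}; see \cite{KM} for an abstract treatment that includes
Ishikawa's process. The line \eqref{line} is a direct form of the known link
between projections and asymptotic centers; see \cite[Fact 3.3]{AB}.
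Lemma~\ref{minty} is Minty's argument as used in \cite{BO}, and the one-step
estimates \eqref{eg} and \eqref{ls}, which we rederive, go back to
\cite{TMN,Anh}.

Section 2 lists the assumptions and proves three lemmas. Section 3 treats the
three algorithms, with the theorems numbered as in \cite{DHK}. Section 4
shows why the second and third theorems need a condition that is missing from
their statements in \cite{DHK}.

\section{Preliminaries}

We use the following textbook facts \cite{BC}. Bounded sequences have weakly
convergent subsequences. Closed convex sets are weakly closed, so lower
semicontinuous convex functions are weakly lower semicontinuous. A lower
semicontinuous strongly convex function on $C$ has a unique minimizer, and
$P_C$ is nonexpansive. Expanding squares gives
\begin{gather}
\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2,\label{conv}\\
\|a^k-p\|^2=\|a^k-a\|^2+\|a-p\|^2+o(1)\quad\text{if }a^k\wto a.\label{pyth}
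\end{gather}

\noindent{\bf Assumptions.} The labels are those of \cite{DHK}.
\begin{itemize}
\item[$(A_1)$] $f(x,y)+f(y,x)\le0$ for $x,y\in C$.
\item[$(A_{1bis})$] $f(x,q)\le0$ for $x\in C$ and $q\in\Sol(C,f)$.
\item[$(A_2)$] $f(x,\cdot)$ is convex and lower semicontinuous on $C$ for
$x\in C$.
\item[$(A_3)$] $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$ for
$x,y,z\in C$.
\item[$(A_4)$] There are $L_1,L_2>0$ such that, for $x,y,z\in C$,
\[
f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2.
\]
\item[$(A_{4bis})$] $f$ is defined on $\Omega\times\Omega$ for an open convex
set $\Omega\supset C$, and $f(x^k,y^k)\to f(x,y)$ whenever $x^k\wto x$ and
$y^k\wto y$ in $\Omega$.
\item[$(A_5)$] $T$ satisfies \eqref{hyb} with $\alpha+2\beta+\gamma\ge0$,
$\alpha+\beta>0$ and $\delta\ge0$, and $\Fix(T)\neq\emptyset$.
\end{itemize}
Clearly $(A_1)$ implies $(A_{1bis})$. In \cite{DHK}, $(A_2)$ also includes
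subdifferentiability, which matters here only in that Algorithm 3 selects a
subgradient. The parameters in \eqref{ish} always satisfy
\[
\alpha_k\in[0,1],\qquad \liminf_{k\to\infty}\alpha_k>0,\qquad
0<\underline\beta\le\beta_k\le\bar\beta<1 .
\]

The conclusions of the first lemma are known \cite{KT,HST}. One computation
gives all of them.

\begin{lemma}\label{map}
Assume $(A_5)$.
\begin{itemize}
\item[(a)] $\|Tx-q\|\le\|x-q\|$ for $x\in C$ and $q\in\Fix(T)$, and $\Fix(T)$
is closed and convex.
\item[(b)] If $u^k\in C$, $u^k\wto x$ and $u^k-Tu^k\to0$, then $Tx=x$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x\in C$, and let $\{u^k\}\subset C$ be bounded with $u^k-Tu^k\to0$. Put
$y=u^k$ in \eqref{hyb}, discard the $\delta$-term, and replace $Tu^k$ by $u^k$
at a cost of $o(1)$. This gives
$(\alpha+\beta)\|Tx-u^k\|^2+(\beta+\gamma)\|x-u^k\|^2\le o(1)$. Since
$\beta+\gamma\ge-(\alpha+\beta)$ and $\alpha+\beta>0$,
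\begin{equation}\label{T}
\|Tx-u^k\|^2\le\|x-u^k\|^2+o(1).
\end{equation}
If $u^k\wto x$, then \eqref{pyth} turns this into $\|Tx-x\|^2\le0$, which is
(b). The constant sequence $u^k=q$ gives the inequality in (a). Hence
\[
\Fix(T)=\{q\in C:\|Tx-q\|^2-\|x-q\|^2\le0\ \ \forall x\in C\},
\]
where $\supset$ follows by taking $x=q$. These constraints are continuous and
affine in $q$.
\end{proof}

\begin{lemma}\label{minty}
Under $(A_{1bis})$, $(A_2)$ and $(A_3)$,
\[
\Sol(C,f)=\{x\in C:f(y,x)\le0\ \ \forall y\in C\}.
\]
In particular, $\Sol(C,f)$ is closed and convex.
\end{lemma}

\begin{proof}
The inclusion $\subset$ is $(A_{1bis})$. Let $x$ lie in the set on the right,
let $y\in C$, and put $y_t=ty+(1-t)x$ for $0<t\le1$. Then
$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,x)\le tf(y_t,y)$, so $f(x,y)\ge0$ by
$(A_3)$. The last assertion follows from $(A_2)$.
\end{proof}

The next lemma is the part of the proof shared by the three algorithms.

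\begin{lemma}\label{main}
Assume $(A_{1bis})$, $(A_2)$, $(A_3)$, $(A_5)$ and $S\ne\emptyset$. Let
$x^k,u^k,v^k\in C$ satisfy \eqref{ish}. Suppose that there are $\kappa>0$ and
numbers $d_k\ge\|u^k-x^k\|$ such that
\begin{equation}\label{step}
\|u^k-q\|^2\le\|x^k-q\|^2-\kappa d_k^2\qquad\forall q\in S,\ \forall k.
\end{equation}
Then $\{x^k\}$ is bounded and $d_k\to0$. If, moreover, every weak cluster
point of $\{x^k\}$ solves {\rm EP}$(C,f)$, then $\{x^k\}$, $\{u^k\}$,
$\{v^k\}$ converge weakly to a point $x^*\in S$, and $P_S(x^k)\to x^*$.
\end{lemma}

\begin{proof}
Let $q\in S$. By \eqref{conv}, Lemma~\ref{map}(a) and
$x^k-v^k=(1-\alpha_k)(x^k-Tx^k)$, we have
$\|v^k-q\|^2\le\|x^k-q\|^2-\alpha_k\|x^k-v^k\|^2$. Applying \eqref{conv} to
$x^{k+1}-q$, and using $\|Tu^k-q\|\le\|u^k-q\|$ and \eqref{step}, we get
\begin{multline}\label{fej}
\|x^k-q\|^2-\|x^{k+1}-q\|^2\\
\ge\kappa(1-\beta_k)d_k^2+\alpha_k\beta_k\|x^k-v^k\|^2
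+\beta_k(1-\beta_k)\|v^k-Tu^k\|^2 .
\end{multline}
Thus $\|x^k-q\|$ is nonincreasing, $\{x^k\}$ is bounded, and $d_k$, $x^k-v^k$
and $v^k-Tu^k$ tend to $0$. Hence $u^k-x^k\to0$ and $u^k-Tu^k\to0$, and by
Lemma~\ref{map}(b) every weak cluster point of $\{x^k\}$ is fixed by $T$.

Now let $x^{k_i}\wto x^*$. Under the additional hypothesis $x^*\in S$, so
$\tau=\lim\|x^k-x^*\|^2$ exists. The set $S$ is closed and convex by
Lemmas~\ref{map} and \ref{minty}; put $p^k=P_S(x^k)$. For each fixed $k$, the
definition of $p^k$, the monotonicity of $j\mapsto\|x^j-p^k\|$ and
\eqref{pyth} give, in this order,
\begin{equation}\label{line}
\|x^k-x^*\|^2\ \ge\ \|x^k-p^k\|^2\ \ge\ \lim_{i\to\infty}\|x^{k_i}-p^k\|^2
\ =\ \tau+\|x^*-p^k\|^2 .
\end{equation}
The left side tends to $\tau$, so $p^k\to x^*$. The bounded sequence $\{x^k\}$
therefore has $\lim p^k$ as its only weak cluster point. It converges weakly to
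this point, and so do $\{u^k\}$ and $\{v^k\}$.
\end{proof}

\section{Main Results}

For each algorithm of \cite{DHK} it remains to check \eqref{step} and to show
that weak cluster points solve EP$(C,f)$.

\medskip
\noindent{\bf Algorithm 1}
\begin{itemize}
\item[]{\bf Initialization.} Take $x^0\in C$ and $\rho_k\ge\underline\rho>0$.
\item[]{\bf Iteration $k$.}

{\it Step 1.} Take $u^k\in C$ with
$f(u^k,y)+\frac1{\rho_k}\langle y-u^k,u^k-x^k\rangle\ge0$ for all $y\in C$.

{\it Step 2.} Obtain $v^k$ and $x^{k+1}$ from \eqref{ish}.
\end{itemize}
Under $(A_1)$, $(A_2)$ and $(A_3)$ such a point $u^k$ exists
\cite{BO,CH}. This only says that the algorithm can be run, and the proof
below applies to any sequence satisfying the two steps.

\begin{theorem}\label{t1}
Assume $(A_1)$, $(A_2)$, $(A_3)$, $(A_5)$ and $S\ne\emptyset$. Then the
sequences $\{x^k\}$, $\{u^k\}$, $\{v^k\}$ of Algorithm 1 converge weakly to a
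point $x^*\in S$, and $P_S(x^k)\to x^*$.
\end{theorem}

\begin{proof}
By $(A_1)$ and Step 1, for all $y\in C$,
\[
2\rho_kf(y,u^k)\le2\langle y-u^k,u^k-x^k\rangle
=\|x^k-y\|^2-\|u^k-y\|^2-\|u^k-x^k\|^2 .
\]
For $y\in S$ the left side is nonnegative, so \eqref{step} holds with
$\kappa=1$ and $d_k=\|u^k-x^k\|$. By Lemma~\ref{main}, $d_k\to0$. If
$x^{k_i}\wto x^*$, then $u^{k_i}\wto x^*$, and for all $y\in C$,
\[
f(y,x^*)\le\liminf_{i\to\infty}f(y,u^{k_i})
\le\lim_{i\to\infty}\|y-u^{k_i}\|\,d_{k_i}/\underline\rho=0 .
\]
So $x^*\in\Sol(C,f)$ by Lemma~\ref{minty}, and Lemma~\ref{main} gives the
conclusion.
\end{proof}

\begin{remark}
The choice $\alpha_k=1$, with $T$ nonexpansive, gives the weak convergence of
the scheme of Tada and Takahashi \cite[Theorem 4.1]{TT}.
\end{remark}

The other two algorithms solve convex programs. For $a\in C$ write
\[
R_k(a)=\arg\min\Big\{\rho_kf(a,y)+\tfrac12\|y-x^k\|^2:y\in C\Big\}.
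\]
Compare $p=R_k(a)$ with $p+t(y-p)$, use convexity of $f(a,\cdot)$, divide by
$t$ and let $t\downarrow0$. The result is
\begin{equation}\label{prox}
\rho_k\big[f(a,y)-f(a,p)\big]\ge\langle x^k-p,y-p\rangle\qquad\forall y\in C.
\end{equation}

\noindent{\bf Algorithm 2}
\begin{itemize}
\item[]{\bf Initialization.} Take $x^0\in C$ and
$0<\underline\rho\le\rho_k\le\bar\rho<\min\{\frac1{2L_1},\frac1{2L_2}\}$.
\item[]{\bf Iteration $k$.}

{\it Step 1.} Put $y^k=R_k(x^k)$ and $z^k=R_k(y^k)$.

{\it Step 2.} Obtain $v^k$ and $x^{k+1}$ from \eqref{ish} with $u^k=z^k$.
\end{itemize}
The proof of \cite[Theorem 3.2]{DHK} passes to weak limits in both arguments
of $f$, although weak continuity is not among the stated hypotheses.
Example~\ref{e1} shows that the statement fails if nothing is added. We use
the following familiar condition, which is weaker than joint weak continuity.
\begin{itemize}
\item[$(A_6)$] $\limsup_k f(a^k,y)\le f(a,y)$ whenever $y\in C$ and
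$a^k\wto a$ in $C$.
\end{itemize}

\begin{theorem}\label{t2}
Assume $(A_{1bis})$, $(A_2)$, $(A_3)$, $(A_4)$, $(A_5)$, $S\neq\emptyset$, and
either $(A_6)$ or $(A_1)$. Then the sequences $\{x^k\}$, $\{y^k\}$, $\{z^k\}$
of Algorithm 2 converge weakly to a point $x^*\in S$, and $P_S(x^k)\to x^*$.
\end{theorem}

\begin{proof}
Let $y\in C$. By \eqref{prox}, used twice, and $(A_4)$,
\begin{align*}
\rho_k[f(y^k,y)-f(y^k,z^k)]&\ge\langle x^k-z^k,y-z^k\rangle,\\
\rho_k[f(x^k,z^k)-f(x^k,y^k)]&\ge\langle x^k-y^k,z^k-y^k\rangle,\\
\rho_k[f(x^k,y^k)+f(y^k,z^k)-f(x^k,z^k)]
&\ge-\bar\rho L_1\|x^k-y^k\|^2-\bar\rho L_2\|y^k-z^k\|^2 .
\end{align*}
Add these and use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$. With
$d_k=\|x^k-y^k\|+\|y^k-z^k\|$ and $\kappa=\frac12-\bar\rho\max\{L_1,L_2\}>0$,
we obtain
\begin{equation}\label{eg}
2\rho_kf(y^k,y)\ge\|z^k-y\|^2-\|x^k-y\|^2+\kappa d_k^2 .
\end{equation}
For $y\in S$ the left side is nonpositive, which gives \eqref{step}. So
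$\{x^k\}$ is bounded and $d_k\to0$, and \eqref{eg} now yields
$\liminf_k f(y^k,y)\ge0$ for every $y\in C$.

If $x^{k_i}\wto x^*$, then $y^{k_i}\wto x^*$. Under $(A_6)$ it follows that
$f(x^*,y)\ge0$. Under $(A_1)$ it follows that
$f(y,x^*)\le\liminf_i f(y,y^{k_i})\le0$, and Lemma~\ref{minty} applies. Thus
$x^*\in\Sol(C,f)$, and we conclude by Lemma~\ref{main} and $d_k\to0$.
\end{proof}

To describe the linesearch, fix $\eta\in(0,1)$ and put, for $x,y\in C$ and
$m\ge1$,
\[
D_m(x,y)=f(z,x)-f(z,y),\qquad\text{where } z=(1-\eta^m)x+\eta^my .
\]

\noindent{\bf Algorithm 3}
\begin{itemize}
\item[]{\bf Initialization.} Take $x^0\in C$, $\mu\in(0,1)$,
$0<\underline\rho\le\rho_k\le\bar\rho$ and
$0<\underline\gamma\le\gamma_k\le\bar\gamma<2$.
\item[]{\bf Iteration $k$.}

{\it Step 1.} Put $y^k=R_k(x^k)$.

{\it Step 2.} Let $m_k$ be the least $m\ge1$ with
$D_m(x^k,y^k)\ge\frac{\mu}{2\rho_k}\|x^k-y^k\|^2$. Put $\eta_k=\eta^{m_k}$ and
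$z^k=(1-\eta_k)x^k+\eta_ky^k$.

{\it Step 3.} Take a subgradient $w^k$, that is,
\begin{equation}\label{sub}
f(z^k,y)\ge f(z^k,x^k)+\langle w^k,y-x^k\rangle\qquad\forall y\in C.
\end{equation}
Put $u^k=P_C(x^k-\gamma_k\sigma_kw^k)$, where $\sigma_k=f(z^k,x^k)/\|w^k\|^2$,
or $\sigma_k=0$ if $w^k=0$.

{\it Step 4.} Obtain $v^k$ and $x^{k+1}$ from \eqref{ish}.
\end{itemize}
Inequality \eqref{sub} is the definition of a subgradient used in \cite{DHK}.
It allows any normal vector of $C$ at $x^k$ to be added to $w^k$, and the
method can then fail (Example~\ref{e2}). We therefore assume:
\begin{itemize}
\item[$(A_7)$] At least one of the following holds.

(i) Inequality \eqref{sub} holds for all $y\in\Omega$, and each bounded subset
of $C$ is at positive distance from $\HH\setminus\Omega$.

(ii) The sequence $\{w^k\}$ is bounded.
\end{itemize}
The distance condition is automatic if $\Omega=\HH$ or $\dim\HH<\infty$, and
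then (i) just says that $w^k$ is an ordinary subgradient on $\Omega$. Property
(ii) is what the proof in \cite{DHK} relies on. We include it so as to cover
every situation in which that proof is valid.

\begin{theorem}\label{t3}
Assume $(A_{1bis})$, $(A_2)$, $(A_3)$, $(A_{4bis})$, $(A_5)$, $(A_7)$ and
$S\ne\emptyset$. Then every linesearch in Algorithm 3 terminates, the sequences
$\{x^k\}$, $\{u^k\}$, $\{v^k\}$ converge weakly to a point $x^*\in S$, and
$P_S(x^k)\to x^*$.
\end{theorem}

\begin{proof}
{\it The linesearch.} Taking $a=y=x^k$ in \eqref{prox} gives
\begin{equation}\label{gap}
\|x^k-y^k\|^2\le-\rho_kf(x^k,y^k).
\end{equation}
We have $D_m(x,y)\to-f(x,y)$ as $m\to\infty$. So whenever $f(x,y)<0$, there is
an $m$ with
\begin{equation}\label{test}
D_m(x,y)>-\tfrac12f(x,y).
\end{equation}
By \eqref{gap}, any $m$ satisfying \eqref{test} at $(x^k,y^k)$ passes the test
in Step 2. Hence $m_k$ exists if $y^k\ne x^k$, while $m_k=1$ if $y^k=x^k$.
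Convexity gives $0=f(z^k,z^k)\le f(z^k,x^k)-\eta_kD_{m_k}(x^k,y^k)$, and so
\begin{equation}\label{low}
f(z^k,x^k)\ge\frac{\mu\eta_k}{2\bar\rho}\|x^k-y^k\|^2\ge0 .
\end{equation}

{\it Condition \eqref{step}.} For $q\in S$, \eqref{sub} and $(A_{1bis})$ give
$\langle w^k,x^k-q\rangle\ge f(z^k,x^k)\ge0$. In particular
$f(z^k,x^k)=\sigma_k\|w^k\|^2$ even if $w^k=0$. As $P_C$ is nonexpansive,
\begin{equation}\label{ls}
\|u^k-q\|^2\le\|x^k-q-\gamma_k\sigma_kw^k\|^2
\le\|x^k-q\|^2-\gamma_k(2-\gamma_k)\|\sigma_kw^k\|^2
\end{equation}
and $\|u^k-x^k\|\le d_k:=2\|\sigma_kw^k\|$. Thus \eqref{step} holds with
$\kappa=\underline\gamma(2-\bar\gamma)/4$. By Lemma~\ref{main}, $\{x^k\}$ is
bounded and $\sigma_kw^k\to0$.

{\it Cluster points.} From now on $k$ runs through a subsequence along which
$x^k\wto x^*$. Then $\{y^k\}$ is bounded. Otherwise
$t_k=\|y^k-x^k\|^{-2}\to0$ along a further subsequence, so
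$c^k=x^k+t_k(y^k-x^k)\wto x^*$. But convexity and \eqref{gap} give
$f(x^k,c^k)\le t_kf(x^k,y^k)\le-1/\bar\rho$ for large $k$, contrary to
$f(x^*,x^*)=0$. We may therefore assume that $y^k\wto y^*$ and $z^k\wto z^*$.

Next, the limit $\ell=f(z^*,x^*)\ge0$ of $f(z^k,x^k)=\sigma_k\|w^k\|^2$ is
zero. Under $(A_7)$(ii) this is immediate. Under $(A_7)$(i), the points
$x^k+\sigma_kw^k$ eventually lie in $\Omega$ and converge weakly to $x^*$, and
\eqref{sub} gives
\[
f(z^k,x^k+\sigma_kw^k)\ge2f(z^k,x^k).
\]
In the limit $\ell\ge2\ell$, so $\ell=0$.

Suppose that $f(x^*,y^*)<0$, and fix $m$ satisfying \eqref{test} at
$(x^*,y^*)$. By $(A_{4bis})$, the same $m$ satisfies \eqref{test} at
$(x^k,y^k)$ for large $k$, so $\eta_k\ge\eta^m$. Then \eqref{low} and $\ell=0$
force $x^k-y^k\to0$. Hence $y^*=x^*$, a contradiction.

So $f(x^*,y^*)\ge0$, and \eqref{gap} gives $x^k-y^k\to0$. Dividing
\eqref{prox}, with $a=x^k$, by $\rho_k$ and passing to the limit, we get
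$f(x^*,y)\ge f(x^*,y^*)\ge0$ for all $y\in C$. Lemma~\ref{main} finishes the
proof.
\end{proof}

\section{Examples}

The proofs above do not depend on this section. Its purpose is to show that
Theorems 3.2 and 3.3 of \cite{DHK} cannot be proved in their printed form. In
both examples $T$ is the identity, $\alpha_k=1$, $\beta_k=\frac12$, and
$f(x,\cdot)$ is continuous and affine.

\begin{example}\label{e1}
{\it Theorem~\ref{t2} fails if neither $(A_6)$ nor $(A_1)$ is assumed.}
Regard $L^2([0,1];\mathbb C)$, with variable $t$, as a real Hilbert space. Put
\[
\HH=\mathbb R\times L^2,\quad C=[-1,1]\times\{\|\xi\|\le2\},\quad p=(-1,0),
\quad G(s,\xi)=(s^2,\,ist\xi),\quad\rho=\tfrac1{20}.
\]
Starting from $x^0=(1,1)$, define $y^k=x^k-\rho G(x^k)$,
$z^k=x^k-\rho G(y^k)$ and $x^{k+1}=\frac12(x^k+z^k)$. If $x^k=(s_k,\xi_k)$,
$r_k=s_k-\rho s_k^2$ and $\lambda_k=1-i\rho r_kt-\rho^2r_ks_kt^2$, then
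\begin{gather*}
y^k=\big(r_k,(1-i\rho s_kt)\xi_k\big),\qquad
z^k=\big(s_k-\rho r_k^2,\lambda_k\xi_k\big),\\
s_{k+1}=s_k-\tfrac\rho2r_k^2,\qquad \xi_{k+1}=\tfrac12(1+\lambda_k)\xi_k .
\end{gather*}
By induction $0<s_k/2\le r_k\le s_k\le1$. Also $|\lambda_k|\le1$, because
$(1-ab)^2+b^2\le1$ for $0\le b\le a\le1$. So all these points lie in $C$.
Telescoping gives $\sum s_k^2<\infty$, hence $s_k\to0$, and then
$s_{k+1}\ge s_k(1-s_k/2)$ forces $\sum s_k=\infty$. Since
$\frac12(1+\lambda_k)=\exp(-\frac i2\rho r_kt+O(s_k^2))$ uniformly in $t$,
\[
\xi_k=e^{-i\theta_kt}h_k,\qquad\theta_k=\tfrac\rho2\sum_{j<k}r_j\to\infty,
\]
where $h_k$ converges uniformly to a function $h$ without zeros. Thus
$\|\xi_k\|\to\|h\|>0$, while $x^k\wto0$ by the Riemann--Lebesgue lemma. So
$\{x^k\}$ has no strongly convergent subsequence. As $y^k-x^k\to0$, the set
$E=\{x^k,y^k:k\ge0\}$ is closed.

Now let
\[
F(x)=G(x)+\dist(x,E)(x-p),\qquad f(x,y)=\langle F(x),y-x\rangle .
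\]
On $C$ the two summands of $F$ are Lipschitz with constants $3$ and $8$. Hence
$(A_2)$, $(A_3)$ and $(A_4)$ hold with $L_1=L_2=11/2$, and $\rho_k=\rho$ is
admissible. For $x=(s,\xi)\in C\setminus\{p\}$,
\[
-f(x,p)=s^2(s+1)+\dist(x,E)\|x-p\|^2>0,
\]
because $E$ is closed and $s>0$ on $E$. Also $f(p,x)=s+1\ge0$. Therefore
$S=\Sol(C,f)=\{p\}$ and $(A_{1bis})$ holds. Since $F=G$ on $E$, Algorithm 2
generates exactly the sequences above, and $x^k\wto0\notin S$.
\end{example}

\begin{example}\label{e2}
{\it Theorem~\ref{t3} fails without $(A_7)$.} Let $\HH=\Omega=\mathbb R^2$,
$C=[0,1]\times\{0\}$ and $f(x,y)=y_1-x_1$. Then $S=\{0\}$ and all the other
hypotheses hold. The vectors $w^k=(1,2^{k+2})$ satisfy \eqref{sub}. With
$\gamma_k=1$,
\[
\|x^{k+1}-x^k\|\le f(z^k,x^k)/\|w^k\|\le2^{-k-2}.
\]
If $x^0=(1,0)$, then $\|x^k\|\ge\frac12$ for all $k$.
\end{example}

\begin{remark}
Without the distance condition in $(A_7)$(i), even subgradients on $\Omega$
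can be unbounded along a weakly convergent sequence. Let $C$ be the closed
unit ball of $\ell^2$, $\Omega=\{x:x_j<1+j^{-2}\ \forall j\ge1\}$,
$g(x)=\sup_j j\max\{x_j-1,0\}$ and $f(x,y)=g(y)-g(x)$. On the open convex set
$\Omega$ the $j$th term is below $1/j$, so $g$ is a uniform limit of weakly
continuous functions and $(A_{4bis})$ holds. Yet $je_j$ is a subgradient of
$g$ at the unit vector $e_j$, and $e_j\wto0$. Unbounded selections $\{w^k\}$ on
such a set $\Omega$ are covered neither by the argument of \cite{DHK} nor by
ours, and we make no claim about them.
\end{remark}

\section{Conclusions}

The weak convergence of the three methods of Dinh, Hai and Kim follows from the
descent estimate \eqref{fej}, the chain \eqref{line}, and a short verification
for each equilibrium step. The proximal theorem holds as originally stated.
The extragradient and linesearch theorems hold under the properties on which
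their original proofs rely, or under the alternatives given here, and they
fail if these are simply omitted. In all three, $\liminf\alpha_k>0$ may
replace $\alpha_k\to1$.

\end{document}
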